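\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ra}{\mathcal{R}_{\alpha}}
\newcommand{\Ka}{K_{\alpha}}
\newcommand{\Go}{G^{\circ}}

\begin{document}

\title{Minimum Energy Enlarged Control of Caputo Sub-Diffusion
with Square Integrable Observations: A Proof by One Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Karite, Boutoulout and Torres on the
control of least energy that steers a Caputo sub-diffusion system into a closed
subspace $G$. One orthogonal projection yields existence, uniqueness and the
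formula in terms of the adjoint state, for zone and pointwise actuators at once.
We assume that $G$ can be reached and that the observations of the adjoint
system are square integrable, which is implicit in the original setting. As usual
in the Hilbert uniqueness method, the adjoint datum lies in a completion of the
polar space of $G$. Examples show that the theorem is false if either the square
integrability or the completion is dropped.

\medskip
\noindent\textbf{Keywords:} Caputo sub-diffusion, enlarged controllability,
minimum energy, orthogonal projection, zone and pointwise actuators.
\end{abstract}


\section{Introduction}

A time derivative of order $\alpha\in(0,1)$ models diffusion that is slowed down
by trapping, as in porous or crowded media \cite{MK,Pod}. A single actuator can
rarely bring such a process to a prescribed state. It is therefore natural to ask
only that the final state lie in a given closed subspace $G$. This is the
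enlarged controllability of Lions \cite{LionsBook}.

Karite, Boutoulout and Torres studied this notion for Riemann--Liouville systems
\cite{KBTRL} and for Caputo systems \cite{KBT}. The main theorem of
\cite[Section~5]{KBT} says that, under exact enlarged controllability, exactly
one control reaches $G$ with least energy. This control is
$\langle f,\varphi(t)\rangle$ for a zone actuator and $\varphi(b,t)$ for a
pointwise actuator, where $\varphi$ is an adjoint state.

Two methods have been used for such results. The proof in \cite{KBT} penalizes
the state equation, extracts weak limits, and passes to the limit in an Euler
equation, with the help of a coercivity inequality that is assumed along the way.
The shorter route is the Hilbert uniqueness method (HUM) \cite{LionsSIAM}, applied
to regional fractional problems by Ge, Chen and Kou
\cite[Theorem~3.2]{GCK1}, \cite{GCK2}. A reverse form of it (RHUM) is used in
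\cite[Section~4]{KBT}. On this route one shows that the observation semi-norm is
a norm, builds a Gramian from auxiliary systems, inverts it by a theorem of
Lax--Milgram type, and then checks optimality.

Here we show that none of these steps is needed. The controllability hypothesis
already supplies a control that reaches $G$, and its orthogonal projection onto
the closed span of the observations is the optimal one. The underlying principle
is the classical solution of minimum norm problems with linear constraints
\cite[Chapter~3]{Lue}, and we claim no novelty for it. Our point is that it
proves the whole theorem (Theorem~\ref{thm:main}), for every generator, every
closed subspace $G$ and both kinds of actuators, under assumption (A) below.
No result of \cite{KBT} is used.

Two points in the statement of \cite{KBT} have to be made precise, because
without them it is false.
\begin{itemize}
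\item The observations must be square integrable in time. This is our
assumption (A). It is implicit in \cite[Section~2]{KBT}, where the input map and
its adjoint are taken to be everywhere defined operators between $L^2$ spaces.
For a zone actuator it holds whenever $\alpha>1/2$. For $\alpha\le 1/2$ an
optimal control need not exist (Example~1).
\item The adjoint datum must be taken in the completion of the polar space $\Go$
for the observation semi-norm, as in \cite{LionsSIAM,GCK1}. It can be taken in
$\Go$ when $G$ has finite codimension, but not in general (Example~3).
\end{itemize}
Two supplements address these points, and the main proof uses neither.
Proposition~\ref{prop:all} shows that uniqueness and a local form of the formula
only need square integrability away from the final time, which holds for zone
actuators at every order. Proposition~\ref{prop:function} shows that the adjoint
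state can be taken to be an ordinary function before the final time. It assumes
also enlarged controllability, a compact resolvent and, for a pointwise actuator,
a continuous point evaluation.

Section~\ref{sec:2} fixes the notation, and Section~\ref{sec:3} writes the
terminal constraint as a family of linear equations. Section~\ref{sec:4}
introduces the space of adjoint data and corrects the actuator criterion of
\cite{KBT}. The main theorem is proved in Section~\ref{sec:5}. Examples and
conclusions follow in Sections~\ref{sec:6} and~\ref{sec:7}.


\section{Preliminaries}
\label{sec:2}

Let $\Omega\subset\mathbb{R}^n$ be a bounded smooth domain, $T>0$ and
$0<\alpha<1$. We use the real Hilbert spaces $X=L^2(\Omega)$ and $U=L^2(0,T)$,
with scalar products $\langle\cdot,\cdot\rangle$ and $(\cdot,\cdot)_U$. Let $\A$
generate a $C_0$-semigroup $(S(t))_{t\ge0}$ on $X$. Domains of operators carry
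their graph norms, and $D(\A^0)=X$. The system is
\begin{equation}
\label{eq:sys}
{}^{C}_{0}D^{\alpha}_{t}y(t)=\A y(t)+\B u(t),\quad 0<t\le T,
\qquad y(0)=y_0\in X,
\end{equation}
where ${}^{C}_{0}D^{\alpha}_{t}y(t)
=\frac{1}{\Gamma(1-\alpha)}\int_0^t(t-s)^{-\alpha}y'(s)\,ds$ and $u\in U$.
The actuator is of one of two kinds:
\[
\begin{array}{lll}
\text{zone, with } D\subset\overline{\Omega},\ f\in L^2(D):
&\B u=\chi_D f\,u, &\B^*z=\langle f,z\rangle_{L^2(D)};\\[1mm]
\text{pointwise, with } b\in\Omega:
&\B u=\delta_b\,u, &\B^*z=z(b).
\end{array}
\]

\begin{definition}[See \cite{ZJ,KBT}]
The mild solution of \eqref{eq:sys} is
\begin{equation}
\label{eq:mild}
y_u(t)=\Ra(t)y_0+\int_0^t(t-s)^{\alpha-1}\Ka(t-s)\B u(s)\,ds,
\end{equation}
where
\[
\Ra(t)=\int_0^\infty M_\alpha(\theta)S(t^\alpha\theta)\,d\theta,
\qquad
\Ka(t)=\alpha\int_0^\infty\theta M_\alpha(\theta)S(t^\alpha\theta)\,d\theta,
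\]
and $M_\alpha(\theta)=\sum_{k\ge0}
\frac{(-\theta)^k}{k!\,\Gamma(1-\alpha-\alpha k)}$ is the Wright probability
density on $[0,\infty)$.
\end{definition}

The function $M_\alpha$ and its derivatives decay faster than any exponential as
$\theta\to+\infty$ \cite{Wri}. In particular, $\Ra(t)$ and $\Ka(t)$ are bounded
operators, uniformly for $t\in[0,T]$. In the pointwise case, $\Ka(t)\delta_b$ is
defined by $\langle\Ka(t)\delta_b,v\rangle=(\Ka^*(t)v)(b)$. As in \cite{KBT},
these point values are supposed to make sense.

The adjoint system, written with the right-sided Riemann--Liouville derivative
and integral, is
${}_tD^\alpha_T\varphi=\A^*\varphi$,
$\lim_{t\to T^-}{}_tI^{1-\alpha}_T\varphi(t)=\varphi_0$.
We only use its mild solution and the corresponding \emph{observation}:
\begin{equation}
\label{eq:adj}
\varphi(t)=(T-t)^{\alpha-1}\Ka^*(T-t)\varphi_0,
\qquad
(H^*\varphi_0)(t):=\B^*\varphi(t),\qquad 0<t<T.
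\end{equation}
The map $H^*$ is that of \cite[Section~2]{KBT}. We orient time and choose signs
to match it, whereas \cite[Section~4]{KBT} writes the adjoint state in the
reversed time $T-t$.

The following facts on the Mittag-Leffler functions
$E_{\alpha,\beta}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\beta)$ are used only in
Theorem~\ref{thm:act} and in the examples; see \cite[Chapter~1]{Pod} and
\cite[Appendices~E and~F]{Mai}. If $\A w=\lambda w$ with $\lambda$ real, then
\[
\Ra(t)w=E_{\alpha,1}(\lambda t^\alpha)w,
\qquad
\Ka(t)w=E_{\alpha,\alpha}(\lambda t^\alpha)w,
\]
and both factors are positive. Moreover,
\begin{equation}
\label{eq:ML}
|E_{\alpha,\beta}(z)|\le\frac{C}{1+|z|}\quad(\operatorname{Re}z\le0),
\qquad
\int_0^\infty e^{-st}t^{\alpha-1}E_{\alpha,\alpha}(\lambda t^\alpha)\,dt
=\frac{1}{s^\alpha-\lambda}\quad(s>0,\ s^\alpha>\lambda).
\end{equation}


\section{Enlarged Controllability}
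\label{sec:3}

Let $G$ be a closed subspace of $X$. Its polar space $\Go$ is its orthogonal
complement in $X$. For a given $y_0$, the set of admissible controls is
$U_{ad}=\{u\in U: y_u(T)\in G\}$.

\begin{definition}[See \cite{KBT}]
System \eqref{eq:sys} is exactly enlarged controllable, or $G$-controllable, from
a space of initial states if $U_{ad}\neq\emptyset$ for each $y_0$ in that space.
\end{definition}

\begin{lemma}
\label{lem:mom}
Let $u\in U$ be such that the integral in \eqref{eq:mild} exists in $X$ at
$t=T$, at least as a weak integral. Then $y_u(T)\in G$ if and only if
\begin{equation}
\label{eq:mom}
\int_0^T u(t)\,(H^*v)(t)\,dt=-\langle\Ra(T)y_0,v\rangle
\qquad\text{for all } v\in\Go.
\end{equation}
\end{lemma}

\begin{proof}
The scalar product of \eqref{eq:mild} with $v$ is
$\langle y_u(T),v\rangle=\langle\Ra(T)y_0,v\rangle+\int_0^Tu\,H^*v\,dt$.
Since $G$ is closed, $y_u(T)\in G$ exactly when this vanishes for all $v\in\Go$.
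\end{proof}

In \cite{KBT} the integral is taken to exist in $X$ for every $u\in U$. We do not
need this. When it does not exist in $X$, we understand $y_u(T)\in G$ by
transposition, that is, as \eqref{eq:mom} with absolutely convergent integrals.
Thus $U_{ad}$ is always described by \eqref{eq:mom}. Our assumption is
\begin{equation}
\tag{A}
H^*v\in U\quad\text{for every } v\in\Go.
\end{equation}

\begin{remark}
The setting of \cite{KBT} has $H^*v\in U$ for every $v\in X$, which includes (A).
For a zone actuator, $|(H^*v)(t)|\le C(T-t)^{\alpha-1}\|v\|$. Hence, if
$\alpha>1/2$, the map $H^*:X\to U$ is bounded and (A) holds for every $G$. In
that case the integral in \eqref{eq:mild} converges absolutely for all $u\in U$.
\end{remark}


\section{The RHUM Space}
\label{sec:4}

\subsection{The space of adjoint data}
\label{sec:F}

Assume (A), and put
\[
V=\text{the closure of } H^*(\Go) \text{ in } U.
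\]
Following Lions \cite{LionsSIAM}, let $F$ be the completion of $\Go$ for the
semi-norm $\|H^*v\|_U$, elements of semi-norm zero being identified with $0$.
By construction, $H^*$ extends to an isometry of $F$ onto $V$. For
$\varphi_0\in F$ one keeps the notation $\langle f,\varphi(t)\rangle_{L^2(D)}$ or
$\varphi(b,t)$ for $(H^*\varphi_0)(t)$. If $G$ has finite codimension, then
$H^*(\Go)$ is finite dimensional, so $V=H^*(\Go)$ and the completion adds nothing.

\subsection{Zone and pointwise actuators}

This subsection is not used in Section~\ref{sec:5}. In \cite[Section~4]{KBT},
$G$-controllability is asserted for every $G$ as soon as $\B^*$ vanishes on no
eigenfunction. Example~2 shows that this fails for $G=\{0\}$. The following
version is correct. Its proof is the standard argument by analyticity and Laplace
transform; see \cite{SY}.

\begin{theorem}
\label{thm:act}
Assume {\rm(A)}. Let $\A$ be self-adjoint, with an orthonormal basis of
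eigenfunctions $w_i$ and simple eigenvalues $\lambda_i\to-\infty$. Suppose that
$\B^*$ is continuous on $D(\A)$ and that $\B^*w_i\ne0$ for all $i$. Then
$\|H^*v\|_U$ is a norm on $\Go$. If, moreover, $G$ has finite codimension, then
\eqref{eq:sys} is $G$-controllable from $X$.
\end{theorem}

\begin{proof}
Let $H^*v=0$ and put $c_i=\langle v,w_i\rangle\B^*w_i$. The sequence
$\B^*w_i/(1+|\lambda_i|)$ is square summable, by the continuity of $\B^*$, so
$\sum_i|c_i|/(1+|\lambda_i|)<\infty$. By \eqref{eq:ML}, the function
$h(z)=\sum_ic_iE_{\alpha,\alpha}(\lambda_iz)$ is holomorphic for
$\operatorname{Re}z>0$, and $(H^*v)(T-t)=t^{\alpha-1}h(t^\alpha)$. Hence $h=0$.
As $E_{\alpha,\alpha}$ is positive on the real line, we may take the Laplace
transform of $t^{\alpha-1}h(t^\alpha)$ term by term. This gives
$\sum_ic_i/(z-\lambda_i)=0$ for large real $z$. The sum is meromorphic on
$\mathbb{C}$ with residues $c_i$. So all $c_i$ vanish, and $v=0$.

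If $v_1,\dots,v_d$ is a basis of $\Go$, then $H^*v_1,\dots,H^*v_d$ are therefore
linearly independent in $U$. Thus \eqref{eq:mom} is solvable for every $y_0$.
\end{proof}


\section{Fractional Optimal Control}
\label{sec:5}

The minimum energy problem is
\begin{equation}
\label{eq:min}
\text{minimize}\quad\J(u)=\frac12\int_0^Tu(t)^2\,dt
\quad\text{over } u\in U_{ad}.
\end{equation}

\subsection{The main theorem}

\begin{theorem}
\label{thm:main}
Assume {\rm(A)} and $U_{ad}\ne\emptyset$; the latter holds under exact enlarged
controllability. Then \eqref{eq:min} has a unique solution $u^*$, and
\[
u^*(t)=\langle f,\varphi(t)\rangle_{L^2(D)}\quad\text{(zone actuator)},
\qquad
u^*(t)=\varphi(b,t)\quad\text{(pointwise actuator)}.
\]
The adjoint datum $\varphi_0$ is the unique element of $F$ for which this control
steers \eqref{eq:sys} into $G$. If $G$ has finite codimension, then $\varphi_0$
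can be taken in $\Go$.
\end{theorem}

\begin{proof}
Fix $\bar u\in U_{ad}$. By \eqref{eq:mom}, a control $u$ is admissible if and
only if $u-\bar u$ is orthogonal to $H^*v$ for all $v\in\Go$. Thus
\[
U_{ad}=\bar u+V^{\perp}.
\]
This set meets $V$ in exactly one point $u^*$, the orthogonal projection of
$\bar u$ onto $V$. For $u\in U_{ad}$ we have $u-u^*\in V^\perp$, and so
\[
\J(u)=\J(u^*)+\tfrac12\|u-u^*\|_U^2 .
\]
Hence $u^*$ is the unique minimizer. Finally, by Section~\ref{sec:F}, each element
of $V$ is $H^*\varphi_0=\B^*\varphi$ for exactly one $\varphi_0\in F$, and
$V=H^*(\Go)$ when $G$ has finite codimension.
\end{proof}

\begin{remark}
The control can be computed without knowing $\bar u$. By the Gram--Schmidt
process, choose $v_k\in\Go$ such that the $H^*v_k$ form an orthonormal basis of
$V$. Then \eqref{eq:mom} gives the Fourier coefficients of $u^*$:
\[
u^*=-\sum_k\langle\Ra(T)y_0,v_k\rangle\,H^*v_k .
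\]
For $m$ actuators the proof is the same, with $U=L^2(0,T;\mathbb{R}^m)$.
\end{remark}

\subsection{Two supplements}

Without (A) existence can fail, but the same projection still describes the
optimal control when there is one.

\begin{proposition}
\label{prop:all}
Suppose only that $H^*v\in L^2(0,\tau)$ for all $v\in\Go$ and $\tau<T$, as is the
case for a zone actuator and any $\alpha\in(0,1)$. Then \eqref{eq:min} has at
most one solution $u^*$. If it exists, then for each $\tau<T$ its restriction to
$(0,\tau)$ lies in the closure $V_\tau$ of $H^*(\Go)$ in $L^2(0,\tau)$. If,
moreover, $G$ has finite codimension, then $u^*=H^*\varphi_0$ for some
$\varphi_0\in\Go$.
\end{proposition}

\begin{proof}
Uniqueness holds because $U_{ad}$ is convex and $\J$ is strictly convex. Replace
$u^*$ on $(0,\tau)$ by its projection onto $V_\tau$. This preserves
\eqref{eq:mom}, and it lowers $\J$ unless the restriction already lies in
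$V_\tau$. If $\dim\Go<\infty$, the sets
$\{v\in\Go: H^*v=u^*\text{ on }(0,\tau)\}$ are thus nonempty finite dimensional
affine spaces. They decrease as $\tau$ increases, so they have a common point.
\end{proof}

An element of $F$ is an abstract limit. The next result shows that the formula
for $u^*$ can nevertheless be read literally. It rests on the fact that $\Ra(T)$
gains exactly one power of $\A$. This fact is known from the backward problem
\cite{SY,FLY}, and is used in \cite{CEM} as an obstruction to null
controllability.

\begin{proposition}
\label{prop:function}
Assume {\rm(A)}, that $\A$ has compact resolvent, and that \eqref{eq:sys} is
$G$-controllable from $D(\A^p)$, where $p\in\{0,1\}$. For a pointwise actuator,
assume also that $p=0$ and that $z\mapsto z(b)$ is continuous on $D(\A^*)$. Let
$y_0\in D(\A^p)$ and $Z=D(\A^{p+1})$. Then there is a continuous linear
functional $\varphi_0$ on $Z$, vanishing on $G\cap Z$, with the following
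properties. The transposed form of \eqref{eq:adj},
\begin{equation}
\label{eq:transp}
\langle\varphi(t),x\rangle=(T-t)^{\alpha-1}\varphi_0\bigl(\Ka(T-t)x\bigr),
\qquad x\in X,
\end{equation}
defines $\varphi(t)\in X$ for $t<T$, with $\varphi(t)\in D(\A^*)$ if $p=0$, and
$u^*(t)=\B^*\varphi(t)$ for almost every $t$.
\end{proposition}

\begin{proof}
Fix a real $\mu$ in the resolvent set of $\A$ and put $L=\mu-\A$. For $t>0$,
write $S[g]=\int_0^\infty g(\theta)S(t^\alpha\theta)\,d\theta$, where $g$ is
$M_\alpha$, $\alpha\theta M_\alpha$ or one of their derivatives. Integration by
parts on $D(\A)$ and the closedness of $\A$ give
\[
t^\alpha\A\,S[g]=-g(0)I-S[g']\quad\text{on } X.
\]
So each $S[g]$ is bounded from $X$ to $D(\A)$, hence compact on $X$. Since
$M_\alpha(0)\neq0$, the operator $L\Ra(T)$ is a nonzero multiple of the identity
plus a compact operator. Its range is therefore closed and of finite codimension
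in $X$. Applying $L^{-p-1}$, we see that $\Ra(T)D(\A^p)$ is closed and of finite
codimension in $Z$. Since $\alpha\theta M_\alpha$ vanishes at $0$, the operator
$\Ka(t)$ is bounded from $X$ to $D(\A^2)$.

It follows that \eqref{eq:transp} defines $\varphi(t)\in X$ for every
$\varphi_0$ in the dual $Z'$. If $p=0$, then for $x\in D(\A)$ we have
$\langle\varphi(t),Lx\rangle=(T-t)^{\alpha-1}\varphi_0(L\Ka(T-t)x)$. The right
side is continuous in $x\in X$, so $\varphi(t)\in D(\A^*)$. For both actuators
there is thus $k(t)\in Z$ such that
\[
\B^*\varphi(t)=\varphi_0(k(t))\qquad\text{for all }\varphi_0\in Z'.
\]
For a zone actuator, $k(t)=(T-t)^{\alpha-1}\Ka(T-t)\chi_Df$. For a pointwise
actuator, write $z(b)=\langle L^*z,q\rangle$ with $q\in X$ and take
$k(t)=(T-t)^{\alpha-1}L\Ka(T-t)q$. In particular,
$(H^*v)(t)=\langle k(t),v\rangle$ for $v\in X$.

By Theorem~\ref{thm:main}, there are $v_j\in\Go$ with $H^*v_j\to u^*$ in $U$ and
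almost everywhere. Let $Y$ be the subspace of those $x\in Z$ for which
$\langle x,v_j\rangle$ converges. By \eqref{eq:mom} and controllability, $Y$
contains $\Ra(T)D(\A^p)$. Containing a closed subspace of finite codimension, $Y$
is closed in $Z$. By the Banach--Steinhaus theorem,
$x\mapsto\lim_j\langle x,v_j\rangle$ is continuous on $Y$. Extend it to
$\varphi_0\in Z'$. This functional vanishes on $G\cap Z\subset Y$. For almost
every $t$ we have $\langle k(t),v_j\rangle\to u^*(t)$, which means that
$k(t)\in Y$ and $u^*(t)=\varphi_0(k(t))=\B^*\varphi(t)$.
\end{proof}


\section{Examples}
\label{sec:6}

Let $\A$ be the Dirichlet Laplacian on $\Omega=(0,1)$, so that
$\lambda_i=-i^2\pi^2$ and $w_i(x)=\sqrt2\sin(i\pi x)$. Put
\[
r_i=E_{\alpha,1}(\lambda_iT^\alpha)>0,
\qquad
g_i(t)=(T-t)^{\alpha-1}E_{\alpha,\alpha}\bigl(\lambda_i(T-t)^\alpha\bigr).
\]
Then $\Ra(T)w_i=r_iw_i$ and $H^*w_i=(\B^*w_i)\,g_i$.

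\subsection{Example 1: the role of assumption (A)}

Let $G=\{w_1\}^\perp$. Take the zone actuator $\chi_{[a_1,a_2]}$ with
$0\le a_1<a_2\le1$, or a pointwise actuator at any $b\in(0,1)$. In both cases
$\B^*w_1>0$, and \eqref{eq:mom} is the single equation
\[
\int_0^Tu\,g_1\,dt=\kappa,
\qquad
\kappa=-\frac{r_1\langle y_0,w_1\rangle}{\B^*w_1}.
\]
For $0<\tau<T$ it is solved by a bounded control that vanishes near $T$:
\[
u_\tau=\frac{\kappa\,g_1\chi_{(0,\tau)}}{\int_0^\tau g_1^2\,dt},
\qquad
\J(u_\tau)=\frac{\kappa^2}{2\int_0^\tau g_1^2\,dt}.
\]
So the system is $G$-controllable from $X$ for every $\alpha\in(0,1)$. Now
$g_1(t)\sim(T-t)^{\alpha-1}/\Gamma(\alpha)$ as $t\to T$. If $\alpha>1/2$, then
(A) holds and Theorem~\ref{thm:main} gives $u^*=\kappa g_1/\|g_1\|_U^2$. If
$\alpha\le1/2$, then $\J(u_\tau)\to0$ as $\tau\to T$. For $y_0=w_1$ the zero
control is not admissible, so \eqref{eq:min} has no solution. This range includes
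the order $\alpha=0.4$ used in the examples of \cite{KBT}.

The divergence behind this example is known in finite dimensions. Mozyrska and
Torres \cite{MT} avoid it by putting a weight in the energy.

\subsection{Example 2: a norm without controllability}

Let $\alpha>1/2$, $G=\{0\}$, $D=[0,1]$ and $f=\sum_ii^{-4}r_iw_i$. All the numbers
$\langle f,w_i\rangle$ are nonzero, so $\|H^*v\|_U$ is a norm by
Theorem~\ref{thm:act}. For $y_0=\sum_ii^{-3}w_i\in D(\A)$, condition
\eqref{eq:mom} requires $(u,g_i)_U=-i$ for all $i$. This is impossible, because
$\|g_i\|_U$ is bounded by \eqref{eq:ML}. For related negative results with
distributed controls that are bounded in time, see \cite{CEM}.

\subsection{Example 3: the role of the completion}

Let $\alpha>1/2$ and $p\in\{0,1\}$. Integrating $g_i^2$ over
$0<T-t<T|\lambda_i|^{-1/\alpha}$ gives
$\|g_i\|_U\ge c|\lambda_i|^{1/(2\alpha)-1}$ with $c>0$. By \eqref{eq:ML}, we get
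$r_i/\|g_i\|_U=O(i^{-1/\alpha})$, and the unit vectors $e_i=g_i/\|g_i\|_U$ tend
to $0$ uniformly on $(0,\tau)$ for each $\tau<T$. Hence $e_i\rightharpoonup0$ in
$U$, and we can choose an infinite set $N$ of indices with
\[
\sum_{i,j\in N,\ i\ne j}|(e_i,e_j)_U|\le\frac12 .
\]
The Gram matrix of $(e_i)_{i\in N}$ is then within $1/2$ of the identity, so this
family is a Riesz basis of its closed span.

Take $G=\{w_i:i\in N\}^\perp$, $D=[0,1]$ and
$f=\sum_{i\in N}r_i|\lambda_i|^{-p}\|g_i\|_U^{-1}w_i\in X$. For $v\in\Go$,
\[
H^*v=\sum_{i\in N}r_i|\lambda_i|^{-p}\langle v,w_i\rangle\,e_i .
\]
So $V$ is the closed span of $(e_i)_{i\in N}$, and \eqref{eq:mom} becomes
\[
(u,e_i)_U=-|\lambda_i|^{p}\langle y_0,w_i\rangle,\qquad i\in N.
\]
For $y_0\in D(\A^p)$ the right side is square summable, so the system is
$G$-controllable from $D(\A^p)$. Now let
\[
u^*=\sum_{i\in N}r_i|\lambda_i|^{-p}e_i\in V,
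\qquad
y_0=-\sum_{i\in N}|\lambda_i|^{-p}(u^*,e_i)_U\,w_i\in D(\A^p).
\]
The control $u^*$ is admissible for $y_0$ and lies in $V$, so it is optimal by
Theorem~\ref{thm:main}. But $u^*=H^*v$ with $v\in\Go$ would force
$\langle v,w_i\rangle=1$ for all $i\in N$, which is impossible. Thus the adjoint
datum cannot be taken in $\Go$.


\section{Conclusion}
\label{sec:7}

When the observations are square integrable and $G$ can be reached, the
admissible controls form a translate of $V^\perp$. The minimum energy theorem of
\cite{KBT}, with the adjoint datum in the completed space, then follows from the
decomposition $U=V\oplus V^\perp$. The proof needs no penalization, fractional
Green formula, unique continuation or inversion of a Gramian. The examples show
that neither square integrability nor the completion can be removed from the
statement. We have not characterized the subspaces of infinite codimension that
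one actuator can reach from every initial state. Nor have we determined whether
Proposition~\ref{prop:function} holds without a compact resolvent.


\end{document}
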